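# Linear Precoding of BPSK Symbols Achieves the Capacity and Secrecy Capacity Regions of MIMO Broadcast Channels to Within a Constant Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, up to a constant, what linear precoding of finite-alphabet inputs can achieve on the multiple-input multiple-output (MIMO) Gaussian broadcast channel. With Gaussian inputs, linear precoding is known to fall arbitrarily far below capacity. We show that with independent BPSK symbols it does not. For every channel with $N$ receive antennas in total and every point of its capacity region, one fixed precoding matrix loses at most $5\log N+10$ bits per receive antenna. It needs no transmit modulo operation, rate splitting, successive decoding or time sharing. For weighted sum-rate maximization, a precoder that loses at most $4\log N+9$ bits per antenna is computed in polynomial time. For $K$ single-antenna users and $K$ transmit antennas, $2K$ real PAM streams per user are sufficient for a bounded gap, and in the worst case necessary. With an independent jamming signal added, the construction also approaches the secrecy capacity region for any number of eavesdroppers, any pattern of secrecy demands, and interference thresholds at primary users.

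**Index Terms**—Linear precoding, finite-alphabet inputs, MIMO broadcast channel, constant gap, lattices, secrecy capacity.

## I. Introduction

Linear precoding is the usual way to serve several users from one antenna array, and in practice its inputs come from small constellations. Wu et al. [2] formulated the resulting rate maximization for the broadcast channel. Jin, Zheng, Chen and Xiao [1] placed this problem and its secure version in a class of non-convex programs, called generalized quadratic matrix programming (GQMP), and gave an algorithm that reaches a Karush–Kuhn–Tucker point. These works leave two questions open. How large is the global optimum compared with capacity? Can a precoder close to that optimum be found efficiently?

For Gaussian inputs, the answer to the first question is discouraging. The capacity region is achieved by dirty paper coding [3], [4], which is nonlinear. Li, Yang and Shamai [5] proved that linear precoding of private Gaussian streams has an unbounded gap to capacity with only two users. Adding rate splitting closes the gap for two users but not for three. They point out that their argument depends on Gaussian signaling.

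Discrete inputs can behave better. Dytso, Tuninetti and Devroye [6] showed this for the two-user scalar interference channel with interference treated as noise. Constant-gap results for the single-antenna broadcast channel appear in [7] and, for the whole two-user region with PAM inputs, in [8]. With several antennas and an arbitrary number of users, the near-optimal schemes known to us are nonlinear. Tomlinson–Harashima precoding [9], [10] and vector perturbation [11] reduce the transmitted signal modulo a lattice. Integer-forcing precoding [12] mixes the messages over a finite field. Under secrecy constraints, the region with one eavesdropper is attained by dirty paper coding [13], and linear precoding is known to be optimal for special two-user channels [14].

### A. Contributions

The paper makes four contributions.

First, we prove that linear precoding of independent BPSK symbols achieves every point of the capacity region to within a gap that depends only on the numbers of antennas (Theorem 1). Together with [5], this shows that under linear precoding, BPSK inputs can outperform the best Gaussian inputs by an unbounded amount.

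Second, we give a polynomial-time algorithm for weighted sum-rate maximization whose output is within a constant of the optimum over all transmission schemes (Theorem 2).

Third, we determine the number of streams per user that a bounded gap requires (Theorem 3). In particular, one beam per single-antenna user is insufficient for every input distribution.

Fourth, we solve the secure cognitive broadcast problem of [1] to within a constant when the channels are known and jamming is allowed (Theorem 4).

The idea is to perform the lattice reduction of a nonlinear precoder once, offline, on each column of the precoding matrix. Separate encoders that align on a common lattice appear in the dirty multiple-access channel [15], and binary lattice partition chains are classical [16]. The main new step is Proposition 3. It shows that well-chosen columns have a total energy that does not grow with their number.

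### B. Notations

Logarithms are in base two, and $[K]=\{1,\dots,K\}$. For $S\subseteq[K]$ we write $R(S)=\sum_{k\in S}R_k$. A subscript $S$ on a vector or square matrix selects the receive antennas of the users in $S$. For $\Sigma\succ0$, let $\|w\|_\Sigma^2=w^H\Sigma^{-1}w$. The density of $\mathcal{CN}(0,C)$ is $\phi_C$.

A lattice $\Lambda\subset\mathbb C^m$ is a full-rank lattice in $\mathbb R^{2m}$. Its covolume is $\operatorname{vol}\Lambda$, and $\Lambda^*$ is its dual for the pairing $\operatorname{Re}(a^Hw)$. A *cell* is a fundamental parallelepiped centered at the origin.

Section II gives the model. Section III constructs the precoders, Section IV treats the number of streams, and Section V treats secrecy. Section VI concludes the paper.

## II. System Model and Problem Formulation

### A. Broadcast Scenario

A transmitter with $n$ antennas serves $K$ receivers,
$$y_k=H_ks+z_k,\qquad H_k\in\mathbb C^{m_k\times n},\quad z_k\sim\mathcal{CN}(0,I).$$
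Let $N=\sum_km_k$, and let $H$ be the stacked $N\times n$ channel matrix, known to all nodes. The time average of $E[ss^H]$ must be at most some $Q\in\mathcal Q$ in the semidefinite order. Here $\mathcal Q$ is a compact convex set of covariance matrices. This covers total and per-antenna power limits, as well as the interference thresholds $\operatorname{tr}(\Theta_lQ)\le\gamma_l$ of [1].

A linear precoder transmits
$$s=\sum_{k=1}^KP_kx_k,$$
where $P_k\in\mathbb C^{n\times B_k}$ and the $x_k$ are independent with zero mean. User $k$ obtains the rate $I(x_k;y_k)$ with a single-user code and decoder. We call the precoder a *BPSK precoder* if the entries of each $x_k$ are independent and uniform on $\{\pm1\}$.

### B. Secure Broadcast Scenario

There are $J\ge0$ secrecy demands. Demand $j$ asks that the messages of the users in $S_j\subseteq[K]$ be jointly hidden from an eavesdropper who observes $\tilde y_j=G_js+\tilde z_j$, with $\tilde z_j\sim\mathcal{CN}(0,I)$. That is, the leaked information per channel use must tend to zero. The secure broadcast scenario of [1] has one demand for each pair of a user and an eavesdropper. Joint secrecy and mutually confidential messages are other special cases.

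Put $S_0=[K]$ and $G_0=0$. For $0\le j\le J$, define
$$Q_j=Q-QG_j^H(I+G_jQG_j^H)^{-1}G_jQ,\qquad \Sigma_j=I+HQ_jH^H.$$
Write $\Sigma=\Sigma_0=I+HQH^H$. Let $\mathcal R(Q)$ be the set of nonnegative rate vectors with
$$R(S)\le\log\det(\Sigma_j)_S\qquad\text{for all }0\le j\le J,\ S\subseteq S_j. \tag{1}$$
The following outer bound is standard. For $J=0$ it is the cut-set bound.

**Proposition 1.** Every rate vector achievable by any code, linear or not, lies in $\mathcal R(Q)$ for some $Q\in\mathcal Q$.

*Proof:* See Appendix B.

It therefore suffices to approach every point of $\mathcal R(Q)$ for a fixed $Q$.

## III. Precoding Design by Lattice Chains

### A. Motivation

**Example 1.** Take the real channel $y_1=s_1+z_1$, $y_2=gs_1+s_2+z_2$. Let $q=2^B$, and let $[\cdot]_q$ denote the residue in $[-q/2,q/2)$. For $0\le\beta<B$, give the two users the columns
$$\tfrac12\big(2^\beta,\,-[g2^\beta]_q\big)^T\qquad\text{and}\qquad\tfrac12\big(0,\,2^\beta\big)^T,$$
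respectively. Receiver 1 sees its own $q$-ary PAM symbol. At receiver 2, flipping a symbol of user 1 changes the signal by a multiple of $q$. Modulo $q$, receiver 2 therefore also sees only its own symbol, a constant and noise.

The power is $O(Bq^2)$ for every $g$, while zero forcing needs order $g^2q^2$. The factor $B$ still costs $\log B$ bits, which is unbounded in the signal-to-noise ratio (SNR). We remove this factor next.

### B. Precoder Design

Give each receiver a pair of lattices $\Lambda_k\subseteq\Lambda_k'\subset\mathbb C^{m_k}$, and put
$$\Lambda=\Lambda_1\oplus\dots\oplus\Lambda_K,\qquad L_k=\Lambda_1\oplus\dots\oplus\Lambda_k'\oplus\dots\oplus\Lambda_K.$$
User $k$ maps $x_k$ to a zero-mean vector $w_k$ in a fixed translate of $L_k$. Let $u_k\in L_k/\Lambda\cong\Lambda_k'/\Lambda_k$ be the class of $w_k$ after the translation is removed. The transmitter applies regularized zero forcing to $w=\sum_kw_k$:
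$$s=QH^H\Sigma^{-1}w,\qquad y=w+e,\qquad e=z-\Sigma^{-1}w. \tag{2}$$
For $l\ne k$, the $k$-th block of $w_l$ is constant modulo $\Lambda_k$. Hence, for a constant $c_k$,
$$y_k\equiv u_k+c_k+e_k\pmod{\Lambda_k}. \tag{3}$$
If $E\|w\|_\Sigma^2\le1$, then $E[ww^H]\preceq\Sigma$. Since $\Sigma\succeq I$, it follows that
$$E[ss^H]\preceq QH^H\Sigma^{-1}HQ\preceq Q,\qquad E\|e_k\|^2\le2m_k. \tag{4}$$

The rates follow from the argument of Ozarow and Wyner [17].

**Proposition 2.** Suppose that (3) holds, where $e_k$ may depend on the data. Let $d_k$ be uniform on a cell of $\Lambda_k'$. If $E\|e_k\|^2+E\|d_k\|^2\le4m_k$, then
$$I(x_k;y_k)\ge H(u_k)+\log\operatorname{vol}\Lambda_k'-m_k\log(4\pi e).$$
For uniform $u_k$, the right side equals $\log\operatorname{vol}\Lambda_k-m_k\log(4\pi e)$.

*Proof:* See Appendix B.

We now need a uniform $u_k$ from a map $x_k\mapsto w_k$ that is linear and has small energy.

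**Proposition 3.** Let $\Lambda=M_0\subset M_1\subset\dots\subset M_B$ be lattices in $\mathbb C^N$, each of index two in the next. Put $C_\beta=M_\beta\setminus M_{\beta-1}$. Suppose that $p_\beta\in C_\beta$ satisfy
$$\|p_\beta\|_\Sigma\le\rho,\qquad\|p_\beta\|_\Sigma\le2^N\min_{p\in C_\beta}\|p\|_\Sigma. \tag{5}$$
Then the $2^B$ subset sums of the $p_\beta$ represent each element of $M_B/\Lambda$ exactly once. Moreover, whatever the value of $B$,
$$\sum_{\beta=1}^B\|p_\beta\|_\Sigma^2\le\frac{64}{3}N^2\rho^2.$$

*Proof:* See Appendix B.

If $[\Lambda_k':\Lambda_k]$ is a power of two, there is such a chain from $\Lambda$ to $L_k$. Given vectors $p_{k\beta}$ as in (5), we set
$$w_k=\tfrac12\sum_\beta p_{k\beta}x_{k\beta},\qquad P_k=\tfrac12QH^H\Sigma^{-1}[\,p_{k1},\dots,p_{kB_k}]. \tag{6}$$
This is a BPSK precoder. The map $x_k\mapsto u_k$ is a bijection, and
$$E\|w\|_\Sigma^2\le\tfrac{16}{3}KN^2\rho^2. \tag{7}$$

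Each $C_\beta$ contains a coset of $\Lambda$. Its shortest vector thus satisfies (5) when $\rho$ is the covering radius of $\Lambda$ in $\|\cdot\|_\Sigma$. It remains to find lattices $\Lambda_k$ of large covolume whose direct sum has a small covering radius. We use the flatness factor [18], [19],
$$\varepsilon(\Lambda,C)=\sum_{a\in\Lambda^*\setminus\{0\}}\exp(-\pi^2a^HCa),$$
which decreases as $C$ increases.

**Proposition 4.** Let real numbers $R_k$ satisfy (1), and let $\sigma>0$. There are lattices $\Lambda_k\subset\mathbb C^{m_k}$ with
$$\operatorname{vol}\Lambda_k=\frac{2^{R_k}(\pi\sigma^2)^{m_k}}{4K(J+1)}$$
such that $\varepsilon\big(\bigoplus_{k\in S_j}\Lambda_k,\ \sigma^2(\Sigma_j)_{S_j}\big)\le\frac12$ for all $0\le j\le J$. The covering radius $\rho$ of $\Lambda$ in $\|\cdot\|_\Sigma$ then satisfies $\rho^2\le4N\sigma^2$.

*Proof:* See Appendix B.

These propositions give the main result.

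**Theorem 1.** Let $J=0$. For every $H$, every $Q\succeq0$ and every $R\in\mathcal R(Q)$, there is a BPSK precoder with $E[ss^H]\preceq Q$ and
$$I(x_k;y_k)\ge R_k-m_k(5\log N+10)\qquad\text{for all }k.$$

*Proof:* See Appendix A.

For the sum rate, the gap can be made independent of the number of users.

**Proposition 5.** Under a total power constraint, some BPSK precoder achieves the sum capacity to within $n(6\log n+12)$ bits.

*Proof:* See Appendix B.

### C. Algorithm Design

Let $J=0$, and order the users so that their weights satisfy $\mu_1\ge\dots\ge\mu_K\ge0$. Define
$$r_k(Q)=\log\det\Sigma_{[k]}-\log\det\Sigma_{[k-1]}.$$
With $\mu_{K+1}=0$, every $R\in\mathcal R(Q)$ satisfies
$$\sum_k\mu_kR_k\le\sum_k(\mu_k-\mu_{k+1})\log\det\Sigma_{[k]}=\sum_k\mu_kr_k(Q). \tag{8}$$
The right side is concave in $Q$, so its maximization over $\mathcal Q$ is a convex program. Algorithm 1 turns the resulting $Q$ into a precoder.

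**Algorithm 1: The lattice-chain precoder**

1. Factor $\Sigma=T\operatorname{diag}(\ell_i^2)T^H$ with $T$ unit lower triangular. Put $\theta^2=3/(8N^4)$. Let $q_i$ be the power of two, possibly below one, with $\theta\ell_i/2<q_i\le\theta\ell_i$.
2. Summing over the antennas $i$ of user $k$, put $\Lambda_k=\bigoplus_iq_i\mathbb Z[\sqrt{-1}]$ and $\Lambda_k'=\bigoplus_i\min(1,q_i)\mathbb Z[\sqrt{-1}]$. Form a chain from $\Lambda$ to $L_k$ by halving one real generator at a time.
3. For each coset $C_\beta$, take any $p\in C_\beta$ and form two candidates.
   - a) For $i=1,\dots,N$ in turn, add an element of $q_i\mathbb Z[\sqrt{-1}]$ to $p_i$, so that the real and imaginary parts of $(T^{-1}p)_i$ lie in $[-q_i/2,q_i/2]$.
   - b) Subtract from $p$ the point of $M_{\beta-1}$ returned by Babai's algorithm [20] in the norm $\|\cdot\|_\Sigma$.
4. Let $p_{k\beta}$ be the shorter candidate, and output (6).

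**Theorem 2.** For $H$ and $Q$ with rational real and imaginary parts, Algorithm 1 runs in polynomial time. It returns a BPSK precoder with $E[ss^H]\preceq Q$, with at most $r_k(Q)$ streams for user $k$, and with
$$I(x_k;y_k)\ge r_k(Q)-m_k(4\log N+9).$$

*Proof:* See Appendix A.

By (8), the weighted sum rate is within $\sum_k\mu_km_k(4\log N+9)$ of the capacity bound, apart from the tolerance of the convex solver. No other linear precoder, for any input distribution, can therefore improve on it by more than this amount.

## IV. The Number of Streams

The number of BPSK streams must grow with the rate. With larger constellations it can be fixed, but not made small.

**Theorem 3.** Let $J=0$.

(a) There is an absolute constant $c$ with the following property. For every $H$, $Q$ and $R\in\mathcal R(Q)$, some linear precoder with $2N$ independent uniform PAM streams per user, of possibly different sizes, satisfies $E[ss^H]\preceq Q$ and
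$$I(x_k;y_k)\ge R_k-c\,m_k\log^2(2N)\qquad\text{for all }k.$$

(b) For $K\ge2$ and $P\ge2$, put $g_i=P^{(i-1)/2}$. Consider the channel with $n=K$, total power $KP$, and
$$y_1=g_Ks_1+z_1,\qquad y_i=g_is_1+s_i+z_i\quad(2\le i\le K). \tag{9}$$
Its capacity region contains $(K\log P,\log P,\dots,\log P)$. Suppose that $P_1x_1$ lies in a real subspace of dimension at most $2K-1$. Then, for any input distributions, some user falls short of this point by at least
$$\frac{\log P}{4K-2}-O_K(1).$$

*Proof:* See Appendix A.

For $K$ single-antenna users and $K$ transmit antennas, the least number of real streams per user that guarantees a bounded gap is therefore exactly $2K$. A single-antenna user may need a precoder of full rank.

## V. Precoding Design for the Secure Broadcast Scenario

We now add a zero-mean jamming signal $s_0$, independent of the data. It includes a random point of $\Lambda$, which the intended receivers remove in (3). To an eavesdropper, this point makes the transmitted signal look almost Gaussian. The use of lattice Gaussians for secrecy follows [19].

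**Theorem 4.** For every $H$, every set of $J$ secrecy demands, every $Q\succeq0$ and every $R\in\mathcal R(Q)$, there are a BPSK precoder and a jamming signal such that $s=s_0+\sum_kP_kx_k$ satisfies $E[ss^H]\preceq Q$ and
$$I(x_k;y_k)\ge R_k-m_k(5\log N+11)-\log(J+1)\qquad(1\le k\le K),$$
$$I(x_{S_j};\tilde y_j)\le\log(3e/2)<2.1\qquad(1\le j\le J).$$

*Proof:* See Appendix A.

The secrecy rate of [1] is the minimum over eavesdroppers of $[I(x_k;y_k)-I(x_k;\tilde y_j)]^+$. For all users simultaneously, Theorem 4 brings it within
$$m_k(5\log N+11)+\log(J+1)+2.1$$
bits of any point of the outer bound.

The same gap holds for general demands. Standard wiretap coding for independent encoders [21] achieves secrecy once the local randomization rates of each set $S\subseteq S_j$ sum to more than $I(x_S;\tilde y_j)$. Here 2.1 bits per user suffice.

### Discussions

The results assume known channels, so they do not cover the statistical channel information also studied in [1]. The constants are not optimized, and the bounds are informative mainly at high SNR. Theorems 1, 3(a) and 4 are existence results, while Theorem 2 is algorithmic. In Theorem 4 the data symbols are BPSK, but the jamming signal is not drawn from a finite alphabet.

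## VI. Conclusion

We have shown that multiplying independent BPSK symbols by a fixed matrix achieves the capacity region of every MIMO Gaussian broadcast channel to within a constant gap. With jamming, it does the same for the secrecy capacity region. The unbounded loss of conventional linear precoding disappears once the inputs are discrete and each user is allowed a precoder of full rank. For weighted sum rates, a near-optimal precoder is obtained from one convex program and polynomial-time lattice reduction.

## Appendix A: Proofs of Theorems 1–4

We use the Poisson summation formula
$$\operatorname{vol}\Lambda\sum_{\lambda\in\Lambda}\phi_C(w+\lambda)=\sum_{a\in\Lambda^*}e^{-\pi^2a^HCa}\cos(2\pi\operatorname{Re}a^Hw). \tag{10}$$
The left side is always within $\varepsilon(\Lambda,C)$ of one. It is largest at $w=0$, where it is at least one.

*Proof of Theorem 1:* Apply Proposition 4 with $\sigma^{-2}=22KN^3$. Take $\Lambda_k'=2^{-t}\Lambda_k$, with $t$ so large that $E\|d_k\|^2\le2m_k$. Use (6) with shortest vectors. By (7),
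$$E\|w\|_\Sigma^2\le\tfrac{64}{3}KN^3\sigma^2=\tfrac{32}{33}. \tag{11}$$
Thus (4) holds, and Proposition 2 gives
$$I(x_k;y_k)\ge R_k-m_k\log(4e/\sigma^2)-\log(4K)\ge R_k-m_k\log(352eN^5).$$
Finally, $352e<2^{10}$. ∎

*Proof of Theorem 2:* We have $\|p\|_\Sigma^2=\sum_i|(T^{-1}p)_i|^2/\ell_i^2$. Changing $p_i$ does not affect $(T^{-1}p)_{i'}$ for $i'<i$. Candidate a) therefore has squared norm at most $\rho^2:=N\theta^2/2$.

In real dimension $D$, Babai's algorithm finds in polynomial time a lattice point whose distance to the target is within a factor $2^{D/2}$ of the minimum [20]. Here $D=2N$, so candidate b) meets the second condition of (5). Both candidates lie in $C_\beta$, so the shorter one meets both conditions.

By (7), $E\|w\|_\Sigma^2\le\frac83KN^3\theta^2\le1$. Also $E\|d_k\|^2\le m_k/6$. Since $r_k$ is the sum of $\log\ell_i^2$ over the antennas of user $k$,
$$\operatorname{vol}\Lambda_k=\prod_iq_i^2\ge2^{r_k}(\theta^2/4)^{m_k}.$$
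Proposition 2 bounds the loss per antenna by $\log(16\pi e/\theta^2)<4\log N+9$.

Because $\ell_i\ge1$, the number of streams is $\sum_i[\log q_i^2]^+\le r_k$, which is polynomial in the input length. The numbers $\ell_i^2$ and $q_i$ and the matrices $T$ and $\Sigma^{-1}$ are rational and of polynomial length. Every step therefore takes polynomial time. ∎

*Proof of Theorem 3(a):* Put $D=2N$. Seysen [22] proved that every lattice of rank $D$ has a basis $(b_l)$ whose dual basis $(b_l^*)$ satisfies
$$\|b_l\|\,\|b_l^*\|\le\kappa:=\exp(c_0\ln^2D)\qquad\text{for all }l,$$
where $c_0$ is an absolute constant.

Take the lattices of Proposition 4 with $\sigma^{-2}=4KND^3\kappa^2$, and choose $\Lambda_k'$ as in the proof of Theorem 1. Apply Seysen's theorem to $L_k$, with all norms and duals taken in the geometry of $\|\cdot\|_\Sigma$. Put $\tau_l=2D\rho\|b_l^*\|$ and $A_l=\lceil\tau_l\rceil$. Let $w_k=\sum_l\xi_lb_l$, where the $\xi_l$ are independent, centered, and uniform on $A_l$ points of unit spacing.

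The variance $(A_l^2-1)/12$ is zero if $\tau_l\le1$, and is at most $\tau_l^2/4$ otherwise. Thus $E\|w_k\|_\Sigma^2\le D^3\rho^2\kappa^2$, and $E\|w\|_\Sigma^2\le1$.

Consider the values of $w_k$ that lie in one coset of $\Lambda$, and attach to each the Voronoi region of $\Lambda$. These regions have disjoint interiors and radius at most $\rho$. They lie in a parallelepiped whose $l$-th side, in units of $b_l$, is
$$A_l-1+2\rho\|b_l^*\|\le A_l(1+1/D).$$
Comparing volumes, the coset contains at most $e\prod_lA_l/[L_k:\Lambda]$ values of $w_k$. Hence $H(u_k)\ge\log[L_k:\Lambda]-\log e$. Proposition 2 now bounds the loss by
$$m_k\log(4e/\sigma^2)+\log(4eK)=O\big(m_k\log^2(2N)\big).\qquad∎$$

*Proof of Theorem 3(b):* Give each antenna power $P$, and for $i\ge2$ encode $s_i$ against the known interference $g_is_1$. Costa's theorem [3] shows that the stated point is achievable.

Suppose that a linear precoder is within $\Delta$ of this point for every user. Put $v=P_1x_1$, so that $E\|v\|^2\le KP$. Define observations of $v$, each with fresh independent unit Gaussian noise $\zeta$:
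$$\bar v=v+\zeta,\qquad a_i=v_1+\zeta/g_i\quad(1\le i\le K),\qquad f_i=g_iv_1+v_i+\zeta\quad(2\le i\le K).$$
Below, $O(1)$ depends only on $K$.

Giving receiver 1 the other users' inputs shows that $I(v;a_K)\ge K\log P-\Delta$. Since $h(a_i)\ge h(a_K)$,
$$I(v;a_i)\ge I(v;a_K)-\log(g_K^2/g_i^2)\ge i\log P-\Delta. \tag{12}$$
For $i\ge2$, we have $h(y_i|x_i)\ge h(f_i)$ and $h(y_i)\le i\log P+O(1)$. The rate of user $i$ then forces
$$I(v;f_i)\le(i-1)\log P+\Delta+O(1). \tag{13}$$
The second moment of $a_{i-1}-f_i/g_i$ is at most $K+2$ times the noise variance of $a_{i-1}$. Hence $I(v;a_{i-1}|f_i)\le\log(K+2)$. With (12) and (13), this gives
$$I(v;f_i|a_{i-1})=I(v;f_i)+I(v;a_{i-1}|f_i)-I(v;a_{i-1})\le2\Delta+O(1).$$
Likewise, $a_i-(f_i-\bar v_i)/g_i$ has variance $3/g_i^2$, so $I(v;a_i|f_i,\bar v)\le\log3$. Also $I(v;a_1|\bar v)\le1$.

Apply the chain rule in the order $\bar v,a_1,f_2,a_2,\dots,f_K,a_K$. The observations are independent given $v$, so removing observations from a conditioning can only increase the term. Therefore
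$$K\log P-\Delta\le I(v;a_K)\le I(v;\bar v)+2(K-1)\Delta+O(1).$$
The dimension assumption gives $I(v;\bar v)\le(K-\frac12)\log(1+2KP)$. Thus $(2K-1)\Delta\ge\frac12\log P-O(1)$. ∎

*Proof of Theorem 4:* The matrix $Q_j$ is the semidefinite minimum over $F$ of
$$(I-FG_j)Q(I-FG_j)^H+FF^H. \tag{14}$$
Halving $Q$ therefore reduces each $\Sigma_j$ by at most a factor of two. So the numbers $R_k-m_k$ satisfy (1) for $\hat Q=Q/2$. For the rest of this proof, $\Sigma$ and $\Sigma_j$ are formed from $\hat Q$.

*Construction.* Apply Proposition 4 to these numbers with $\sigma^{-2}=22KN^3$. Take $\Lambda_k'=2^{-t}\Lambda_k$, and form $w$ and $P_k$ by (6) with $\hat Q$ in place of $Q$. Introduce three random vectors, independent of each other and of the data:

- $d=(d_k)$, with independent $d_k$ uniform on cells of $\Lambda_k'$, where $t$ is so large that $E\|d\|^2\le1/33$;
- $\lambda\in\Lambda$, with probability $\phi_\Sigma(\lambda)/Z$, where $Z=\sum_{\lambda\in\Lambda}\phi_\Sigma(\lambda)$;
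- $\nu\sim\mathcal{CN}(0,\hat Q-\hat QH^H\Sigma^{-1}H\hat Q)$.

Transmit
$$s=\hat QH^H\Sigma^{-1}U+\nu,\qquad U=w+d+\lambda. \tag{15}$$
The jamming signal is $s_0=\hat QH^H\Sigma^{-1}(d+\lambda)+\nu$. By (11) and $\Sigma\succeq I$, we have $E\|w+d\|_\Sigma^2\le1$.

*Covariance.* For $b\in\mathbb C^N$, completing the square and using (10) gives
$$E\exp(2\operatorname{Re}b^H\Sigma^{-1}\lambda)=e^{\|b\|_\Sigma^2}\,Z^{-1}\sum_{\lambda\in\Lambda}\phi_\Sigma(\lambda-b)\le e^{\|b\|_\Sigma^2}.$$
Expand to second order at $b=0$, and add the resulting inequalities for $b$ and $\sqrt{-1}\,b$. This yields $E[\lambda\lambda^H]\preceq\Sigma$. Hence $E[UU^H]\preceq2\Sigma$, and $E[ss^H]\preceq2\hat Q=Q$.

*Rates.* We have $y-U=z-\Sigma^{-1}U+H\nu$, and $H\nu$ has covariance $I-\Sigma^{-1}$. The covariance of $y-U$ is therefore at most $2I+\Sigma^{-1}\preceq3I$. Equation (3) holds with $e=y-U+d$, and
$$E\|e_k\|^2+E\|d_k\|^2\le\big(\sqrt{3m_k}+\sqrt{1/33}\big)^2+1/33\le4m_k.$$
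The stated rates follow from Proposition 2, as in the proof of Theorem 1.

*Leakage.* The vector $w+d$ is uniform on a fundamental domain of $\Lambda$. The density of $U$ at $w+d+\lambda$ is thus $\phi_\Sigma(\lambda)/(Z\operatorname{vol}\Lambda)$. By (10), this is at most $\phi_\Sigma(\lambda)$. Hence
$$D\big(P_U\,\|\,\mathcal{CN}(0,\Sigma)\big)\le\big(E\|U\|_\Sigma^2-E\|\lambda\|_\Sigma^2\big)\log e=E\|w+d\|_\Sigma^2\log e\le\log e. \tag{16}$$

Let $P^\circ$ be the law obtained by putting $U\sim\mathcal{CN}(0,\Sigma)$ in (15). Under $P^\circ$, the pair $(s,U)$ is distributed as $s\sim\mathcal{CN}(0,\hat Q)$ and $U=Hs+z'$, with independent unit noise $z'$. So $U$ given $\tilde y_j$ is Gaussian with covariance $\Sigma_j$.

Let $V$ be $U_{S_j}$ reduced modulo $\bigoplus_{k\in S_j}\Lambda_k$. Since $\sigma\le1$, Proposition 4 and (10) show that under $P^\circ$, the density of $V$ given $\tilde y_j$ is at most $3/2$ times the uniform density. Under the true law, $V$ is uniform and determines $x_{S_j}$. By data processing and (16),
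$$I(x_{S_j};\tilde y_j)\le D\big(P_{V\tilde y_j}\,\|\,\mathrm{Unif}\times P^\circ_{\tilde y_j}\big)\le D\big(P_{V\tilde y_j}\,\|\,P^\circ_{V\tilde y_j}\big)+\log\tfrac32\le\log\tfrac{3e}2.\qquad∎$$

## Appendix B: Proofs of Propositions 1–5

*Proof of Proposition 1:* Reliability and secrecy depend only on the marginal channels, so we may take all noises to be independent. Consider a code of length $L$ with messages $W_k$, and let $S\subseteq S_j$. Fano's inequality and the secrecy demand give
$$LR(S)-o(L)\le I(W_S;y_S^L)-I(W_S;\tilde y_j^L)\le I(s^L;y_S^L\,|\,\tilde y_j^L).$$
For $j=0$, the subtracted term is zero.

Estimate $s$ at each time by $F\tilde y_j$, where $F$ minimizes (14). The time-averaged error covariance is at most $Q_j$. The Gaussian maximum-entropy bound and the concavity of $\log\det$ then bound the last term by $L\log\det(\Sigma_j)_S$. Compactness of $\mathcal Q$ allows us to pass to the limit. ∎

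*Proof of Proposition 2:* Let $d'$ be an independent copy of $d_k$, and put $V=u_k+d'\bmod\Lambda_k$. Then $h(V)=H(u_k)+\log\operatorname{vol}\Lambda_k'$. Reduction modulo a lattice does not increase differential entropy, so (3) gives
$$h(V|y_k)\le h(d'-e_k)\le m_k\log\frac{\pi e\,E\|d'-e_k\|^2}{m_k}\le m_k\log(4\pi e).$$
Data processing gives $I(x_k;y_k)\ge I(V;y_k)$, which proves the claim. ∎

*Proof of Proposition 3:* Take two distinct subsets of indices, and let $\beta$ be the largest index at which they differ. The difference of their sums is $\pm p_\beta$ plus an element of $M_{\beta-1}$, so it lies in $C_\beta$. In particular, it is not in $\Lambda$. Since $[M_B:\Lambda]=2^B$, the first claim follows.

Fix $r>0$, and let $m$ be the number of indices with $r/2<\|p_\beta\|_\Sigma\le r$. By the preceding observation and (5), the $2^m$ subset sums of these vectors are at mutual distances greater than $2^{-N}r/2$. They all lie in a ball of radius $mr/2$. Comparing volumes in real dimension $2N$ gives, for $m\ge1$,
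$$2^m\le(1+2^{N+1}m)^{2N},\qquad\text{and hence}\qquad m\le2N^2+2N\log(3m).$$
The last inequality fails at $m=16N^2$, because $7N>\log(48N^2)$. It also fails for larger $m$, because $m-2N\log(3m)$ is increasing there. Thus $m<16N^2$.

Summing over $r=\rho,\rho/2,\rho/4,\dots$ bounds the total energy by $16N^2\rho^2\sum_{i\ge0}4^{-i}=\frac{64}3N^2\rho^2$. ∎

*Proof of Proposition 4:* Siegel's mean value theorem [23] states the following. In real dimension at least two, there is a random lattice of any prescribed covolume $v$ such that, for every measurable $f\ge0$, the expected sum of $f$ over its nonzero points is $v^{-1}\int f$.

Draw the duals $\Lambda_k^*$ independently in this way, with covolumes $1/\operatorname{vol}\Lambda_k$. Put $\eta=1/(4K(J+1))$. In the $j$-th flatness factor, group the dual vectors by the set $S\subseteq S_j$ of their nonzero blocks. By (1), the expected contribution of $S$ is
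$$\prod_{k\in S}\operatorname{vol}\Lambda_k\int e^{-\pi^2\sigma^2a^H(\Sigma_j)_Sa}\,da=\frac{\eta^{|S|}2^{R(S)}}{\det(\Sigma_j)_S}\le\eta^{|S|}.$$
The expected sum of all $J+1$ flatness factors is therefore at most
$$(J+1)\big(e^{K\eta}-1\big)\le2(J+1)K\eta=\tfrac12.$$
Some realization satisfies this bound.

Now let a coset $w+\Lambda$ be at distance $\delta$ from the origin in $\|\cdot\|_\Sigma$. On this coset,
$$\phi_{\sigma^2\Sigma}\le2^Ne^{-\delta^2/(2\sigma^2)}\phi_{2\sigma^2\Sigma}.$$
Sum over the coset and apply (10) to both sides. This gives $\frac12\le\frac32\,2^Ne^{-\delta^2/(2\sigma^2)}$, so $\delta^2\le2\sigma^2N\ln6\le4N\sigma^2$. ∎

*Proof of Proposition 5:* By uplink–downlink duality [24], the sum capacity at total power $P$ is
$$C=\max\log\det\Big(I+\sum_kH_k^H\Omega_kH_k\Big),$$
over $\Omega_k\succeq0$ with $\sum_k\operatorname{tr}\Omega_k\le P$. Rotate the antennas of each receiver so that the optimal $\Omega_k$ are diagonal, with entries $\omega_i$. For a set $A$ of receive antennas, let $X_A$ be the Gram matrix of the corresponding rows of $H$. Expanding in principal minors gives
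$$2^C=\sum_{|A|\le n}\det X_A\prod_{i\in A}\omega_i\le\sum_{l=0}^n\frac{P^l}{l!}\max_{|A|=l}\det X_A\le e\,n^n\max_{|A|\le n}\det\Big(I+\frac PnX_A\Big).$$
Keep only the antennas in a maximizing set $A$. If $A$ is empty, the claim is immediate. Otherwise apply Theorem 2's rate vector $r(Q)$, with $Q=(P/n)I$, in Theorem 1. This vector lies in $\mathcal R(Q)$ because $S\mapsto\log\det\Sigma_S$ is submodular, and its entries sum to $\log\det(I+\frac PnX_A)$. The total loss is at most
$$\log e+n\log n+n(5\log n+10)\le n(6\log n+12).\qquad∎$$
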